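# The Cost of Forbidding Rebates in Truthful Bandit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction has to learn click-through rates while keeping bidders truthful. Babaioff, Kleinberg and Slivkins showed that this costs almost no welfare if the platform occasionally pays an advertiser a very large rebate, and they asked what is achievable when rebates are forbidden. We answer this question up to logarithmic factors, keeping their requirement that nobody ever pays more than her bid per click. Consider $K\ge3$ advertisers and $T$ rounds. Every truthful rebate-free mechanism with worst-case regret $R$ suffers regret $\widetilde\Omega(T/R)$ on *every* nondegenerate instance, so logarithmic regret is impossible whenever $R\le T^{1-\Omega(1)}$. The optimal regret over instances with a constant gap is $\widetilde\Theta(KT/R)$, for all $R$ between $\widetilde O(\sqrt{KT})$ and a constant fraction of $T$. It is attained by a mechanism that prices clicks by replaying the auction on recorded data. Two advertisers are an exception: there, regret $O(\log^2T/\Delta)$ at gap $\Delta$ needs no rebates. The analysis builds on the shared reward stacks and the arm-wise filtration of Meng, Chen and Gao.

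## 1 Introduction

Search engines and retail platforms sell advertising by the click. When a new product is advertised, its seller knows what a click is worth, but nobody yet knows how often users will click. The platform must therefore collect bids and run a bandit algorithm at the same time.

The standard model has $K$ advertisers, called agents, and $T$ users. Each agent bids once, and each user sees one ad. To make truthful bidding optimal, the platform must charge an agent according to what she would have received at lower bids. Those counterfactual runs show other ads, and so they depend on clicks that the platform never observes.

The simplest remedy is to explore without looking at the bids and then hold a second-price auction. Its regret is of order $T^{2/3}$, up to logarithms (Devanur and Kakade, 2009; Babaioff et al., 2014). Babaioff et al. (2015) recover the performance of ordinary bandit algorithms: regret $\widetilde O(\sqrt{KT})$ in the worst case, and logarithmic regret when the best ad leads by a constant gap. Their mechanism perturbs each bid with a small probability $\eta$, and it may then *pay* the agent up to $1/\eta-1$ times her bid for every click. Few platforms could accept such a liability. Section 9 of their paper asks: "what welfare loss can be achieved if no rebates (i.e., no positive transfers) are allowed?"

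We approach this question through the artificial replay design of Meng et al. (2026). They compare two bandit algorithms by letting both read the same stack of rewards for each arm. A payment is also a comparison of two algorithms, namely the auction as it was run and the auction in which the winner bids less. The question then becomes how deeply the platform must read the losers' stacks before it can settle a bill within fixed bounds.

The paper makes three contributions.

- **A lower bound on every instance.** With at least three agents, a truthful rebate-free mechanism with worst-case regret $R$ must show the runner-up $\widetilde\Omega(T/R)$ times, however far she trails the winner (Theorem 3).

- **A matching mechanism.** The *replay auction* is truthful for every realization of the clicks and charges between zero and the bid for each click (Theorem 1). It attains any worst-case regret $R\ge C\sqrt{KT\log T}$ together with regret $O((KT/R)\log T)$ on instances with a gap (Theorem 2). This trade-off is optimal in $K$, $T$ and $R$, up to logarithms (Corollary 1).

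- **An exception for two agents.** For $K=2$, a rebate-free mechanism that is truthful in expectation has polylogarithmic regret on each instance and regret $O(\sqrt T\log T)$ in the worst case (Theorem 4).

Table 1 summarizes the results for fixed $K$.

**Table 1.** Regret at a constant gap when the worst-case regret is $\widetilde O(T^\alpha)$, for $1/2\le\alpha<1$.

| Truthful mechanisms | Regret | Source |
|---|---|---|
| Rebates allowed | $O(\log T)$ | Babaioff et al. (2015) |
| No rebates, $K=2$ | $O(\log^2T)$ | Theorem 4 |
| No rebates, $K\ge3$ | $\widetilde\Theta(T^{1-\alpha})$ | Corollary 1 |

### 1.1 Literature Review

This work belongs to the study of *truthful bandit mechanisms*. Devanur and Kakade (2009) and Babaioff et al. (2014) prove $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every click realization. To our knowledge, $T^{2/3}$ was also the best worst-case rate known for exactly truthful rebate-free mechanisms in this model. Faster rates are known for myopic bidders (Feng et al., 2023), or when losses below a given resolution are ignored (Padmanabhan et al., 2017). Chen et al. (2026) trade regret against approximate incentives in procurement. A recent preprint (arXiv:2612.32604) studies monotone allocation under adversarial clicks. Our lower bound concerns payments, and it holds for any allocation rule.

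We also draw on *unbiased simulation*. Our prices use the randomly truncated telescoping sums of McLeish (2011) and Rhee and Glynn (2015). The principle that a bounded unbiased estimator of a nonsmooth function needs many samples comes from the theory of Bernoulli factories (Nacu and Peres, 2005; Holtz et al., 2011). Dughmi et al. (2017) use such factories for Bayesian mechanism design.

Three papers are closest to ours.

First, Babaioff et al. (2015) pose the question. We borrow reserved rounds and monotone confidence bounds from their allocation rule NewCB. Wilkens and Sivan (2012) show that the large payments in that paper are unavoidable for black-box reductions, a result that does not constrain mechanisms designed for bandits.

Second, Babaioff et al. (2014, Theorem 1.6) show that worst-case regret $T^\alpha$ forces gap regret nearly $T^{2(1-\alpha)}$ for deterministic rules that separate exploration from exploitation. We impose no such structure, and the exponent is halved.

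Third, Meng et al. (2026) develop artificial replay, a term due to Banerjee et al. (2022), as an experimental design. They do not consider incentives. Their shared stacks underlie our mechanisms, and their observation that a pull count is a stopping time for an arm-wise filtration underlies our lower bound.

Section 2 states the problem and Section 3 defines the replay auction. Section 4 collects the tools, Section 5 gives the main results, and Section 6 lists the remaining questions. Complete proofs appear in the appendices.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and we use $\mathbb I\{\cdot\}$ for indicators. The letters $c$ and $C$ denote positive absolute constants that may change between lines. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

### 2.1 Preliminary: Bandit Auctions

Agent $k\in[K]$, where $K\ge2$, has a private value $v_k\in[0,1]$ per click and submits a bid $b_k\in[0,1]$. A *click table* $\rho\in\{0,1\}^{K\times T}$ specifies whether each ad would be clicked in each round. In every round the mechanism shows one ad and observes only the corresponding entry.

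Let $N_k$, $C_k$ and $P_k$ be the total impressions, clicks and payment of agent $k$. Decisions and payments may depend only on the bids, a random seed and the observed entries.

An *instance* is a pair $\nu=(b,\mu)$ with $\mu\in[0,1]^K$. Under $\nu$, the entries $\rho_k(t)$ are independent Bernoulli variables with unknown means $\mu_k$. Put
$$u_k=b_k\mu_k,\qquad \Delta_k=\max_m u_m-u_k,\qquad \mathrm{Reg}(\nu)=\sum_k\Delta_k\,\mathbb E[N_k].$$
With truthful bids, $\mathrm{Reg}(\nu)$ is the expected welfare loss. The *worst-case regret* is $\sup_\nu \mathrm{Reg}(\nu)$. We write $\mathrm{gap}(\nu)$ for the difference between the largest and the second largest $u_k$.

### 2.2 Truthfulness Without Rebates

A mechanism is *truthful in expectation* if bidding $b_k=v_k$ maximizes $\mathbb E[v_kC_k-P_k]$ for all $k$, $v_k$, $b_{-k}$ and $\mu$. It is *ex-post truthful* if this holds for every fixed click table, with the expectation taken over the seed alone. The second property implies the first.

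A mechanism is *rebate-free* if, in every run,
$$0\le P_k\le b_kC_k\qquad\text{for all }k.\tag{1}$$
The upper bound is individual rationality, which the mechanism of Babaioff et al. (2015) satisfies in every run. We retain it, since without a participation constraint one could hide rebates behind an entry fee.

To cover both of their regret guarantees, we study
$$G_\delta(R)=\inf\ \sup_{\nu:\ \mathrm{gap}(\nu)\ge\delta}\mathrm{Reg}(\nu).$$
The infimum ranges over rebate-free mechanisms that are truthful in expectation and have worst-case regret at most $R$.

## 3 A New Mechanism Using Replay

The replay auction eliminates weak agents, but it postpones its updates at random. During a postponement the losers' stacks keep growing, and the extra entries are used to price the winner's clicks.

**Stacks and phases.** Fix an integer $L\ge1$ with $K4^L\le T$. Divide time into cycles of $K$ rounds, and reserve the $k$th round of each cycle for agent $k$. Let $X_{k,s}$ be her entry of the click table in her reserved round of cycle $s$, whether or not it is observed. These stacks do not depend on the bids. Let $\bar X_{k,j}$ be the mean of the first $4^j$ entries of stack $k$.

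For $0\le j<L$, phase $j$ consists of cycles $4^j+1,\dots,4^{j+1}$. Phase $L$ consists of all later rounds.

**Scores.** For the levels $j=0,\dots,L$, set
$$w_j=2^{1-j}\sqrt{\log T},\qquad W_j=36\cdot3^{L-j}w_L .$$
Let $\theta_{k,0}=0$. For $j\ge1$, let $\theta_{k,j}$ be the point of $[\theta_{k,j-1},\,\theta_{k,j-1}+w_{j-1}]$ nearest to $\bar X_{k,j}-w_j/2$. The score of agent $k$ is $s_{k,j}=b_k\theta_{k,j}$. For every click table,
$$0\le s_{k,j}-s_{k,j-1}\le w_{j-1}.\tag{2}$$

**Allocation at level $l$.** Let $\lambda_l=\max_ks_{k,l}$. The *leader* is the maximizer with the smallest index, and the *active set* is
$$A_l=\{k:s_{k,l}\ge\lambda_l-W_l\}.$$
A round reserved for $k$ goes to $k$ if $k\in A_l$, and to the leader otherwise.

**Postponement.** Levels $0$ and $L$ are *updates*. Each other level is independently a *hold* with probability $1/3$ and an update otherwise. Phase $j$ uses the allocation at level $\ell(j)$, the last update at or before $j$.

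**Prices at level $l$.** Consider agent $i$ and a round reserved for $k$. For $r\le l$, define
$$f_r=\max_{m\ne i}s_{m,r},\qquad 
g_r=\begin{cases}(f_r-W_l)_+,&k=i,\\ \max\{f_r,\ s_{k,r}+W_l\},&k\ne i.\end{cases}$$
Agent $i$ wins the round if $s_{i,l}>g_l$ and loses it if $s_{i,l}<g_l$. Her critical bid is thus $g_l/\theta_{i,l}$, which may involve unobserved entries.

Let $h$ be the first level $r\le l$ with $s_{i,r}-f_r>W_r/2$, and put $h=l$ if there is none. Let $D$ be the first update in $\{h,\dots,l-1\}$, and put $D=l$ if there is none. We replay the competition among the other agents up to level $D$ and set
$$\widehat g=g_h+\sum_{r=h+1}^{D}3^{\,r-h}(g_r-g_{r-1}).\tag{3}$$

> **Algorithm 1: Replay Auction**
>
> 1. Collect the bids and draw the holds.
> 2. Show each agent once, free of charge.
> 3. For $j=0,\dots,L$, allocate each round of phase $j$ at level $l=\ell(j)$.
> 4. If the winner $i$ of a round is clicked, charge her $\widehat g/\theta_{i,l}$, or zero if $\theta_{i,l}=0$.

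The weights in (3) are large exactly when agent $i$ pulled ahead early. In that case her lead is also large, and it leaves room for the correction below her bid.

## 4 Theoretical Foundations

We use the following standard fact (Myerson, 1981; Archer and Tardos, 2001). Suppose a mechanism is truthful in expectation and satisfies (1). Fix $\mu$ and $b_{-k}$, and let $x_k(z)$ be the value of $\mathbb E[C_k]=\mu_k\mathbb E[N_k]$ when agent $k$ bids $z$. Then
$$x_k\text{ is nondecreasing},\qquad \mathbb E[P_k]=b_kx_k(b_k)-\int_0^{b_k}x_k(z)\,dz.\tag{4}$$
Low regret therefore determines the expected payment approximately.

**Lemma 1.** *Let a rebate-free mechanism be truthful in expectation, with worst-case regret at most $R\in(0,T]$. If $u_1>s:=\max_{k\ge2}u_k$, then*
$$|\mathbb E[P_1]-Ts|\le \frac{R}{u_1-s}+2R\Big(1+\log\frac TR\Big).$$

On a stochastic instance, any mechanism can be run in the *reward-stack model*, where the $n$th impression of agent $k$ reveals the $n$th entry of an i.i.d. Bernoulli$(\mu_k)$ stack. This preserves the law of the run (Lattimore and Szepesvári, 2020, Section 4.6).

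Following Meng et al. (2026, Proposition 1), let $\mathcal F^k_n$ be generated by the seed, all stacks other than stack $k$, and the first $n$ entries of stack $k$. This information lets us simulate the run until it ends or requests entry $n+1$. Hence $\{N_k\le n\}\in\mathcal F_n^k$, and on this event the entire run, including its payments, is determined by $\mathcal F_n^k$.

As a consequence, bounded statistics depend smoothly on the click rate of an ad that is rarely shown.

**Proposition 1.** *Fix any mechanism, an instance, and an agent $k$ with $\sigma^2:=\mu_k(1-\mu_k)>0$. Let $\mathbb E_y$ denote expectation when $\mu_k$ is replaced by $\mu_k+y$. Let $\Phi\in[0,1]$ be a function of the seed and the observed run. For every integer $d\ge1$ and every $0<\gamma\le\min\{\mu_k,1-\mu_k\}$, there is a polynomial $Q$ of degree at most $d$ such that*
$$\sup_{|y|\le\gamma}|\mathbb E_y[\Phi]-Q(y)|\le 2^{1-d}+\frac{e^2d\gamma^2}{\sigma^4}\,\mathbb E_0[N_k].$$

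The last tool concerns the replay price.

**Proposition 2.** *Fix the bids and the click table. Suppose agent $i$ wins a round of phase $j$ at level $l=\ell(j)$. Then:*

1. *The allocation and $\widehat g$ can be computed from the entries observed before phase $l$.*
2. *$0\le\widehat g\le s_{i,l}$.*
3. *$\mathbb E[\widehat g\mid \ell(j)=l]=g_l$, where the expectation is over the holds.*

Appendix A proves these three statements.

## 5 Properties of Rebate-Free Mechanisms

### Truthfulness

By Proposition 2, each winner pays her critical bid on average and never pays more than her actual bid.

**Theorem 1.** *The replay auction is rebate-free and ex-post truthful.*

### Regret

The parameter $L$ trades the cost of learning against the accuracy of the final allocation.

**Theorem 2.** *Let $\varepsilon_L=144\cdot2^{-L}\sqrt{\log T}$. On every instance, the replay auction satisfies*
$$\mathrm{Reg}(\nu)\le 2000\,K2^L\sqrt{\log T}+T\varepsilon_L\,\mathbb I\{\mathrm{gap}(\nu)\le\varepsilon_L\}.$$

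**Remark 1.** The largest admissible $L$ gives worst-case regret $O(\sqrt{KT\log T})$. The worst-case guarantee of Babaioff et al. (2015) therefore survives the removal of rebates. The next result shows that their logarithmic guarantee does not.

### Unavoidable Exploration

We now state the main result.

**Theorem 3.** *Let $K\ge3$. Let a rebate-free mechanism be truthful in expectation, with worst-case regret at most $R$. Consider any instance with $u_1>u_2\ge u_3\ge\dots\ge u_K$ and*
$$\kappa:=\min\{u_1-u_3,\ u_3,\ 1-\mu_2\}>0 .$$
*If $T/R$ exceeds a constant that depends only on $\kappa$, then on this instance*
$$\mathbb E[N_2]\ge c\,\kappa^5\,\frac{T/R}{\log^4(T/R)}.$$

*Proof sketch.* The full argument is in Appendix B.3.

*Step 1: create a tie among the losers.* By (4), agent 2 receives at least as many impressions as she would after lowering her bid to tie with agent 3. At that tie, the second-highest value has a kink as a function of $\mu_2$. By Lemma 1, the winner's expected payment per round follows this kink to accuracy about $R/T$.

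*Step 2: resolve the kink.* Proposition 1 would approximate that payment by a polynomial of logarithmic degree if agent 2 were rarely shown. Such polynomials cannot follow a kink. Up to logarithms, the mechanism must therefore read $(T/R)^2$ entries of stack 2 with probability at least $R/T$.

Theorems 1–3 determine the trade-off.

**Corollary 1.** *Let $K\ge3$, $C\sqrt{KT\log T}\le R\le T/C$ and $R/T\le\delta\le1/2$. Then*
$$\frac{c\,KT}{R\log^4(T/R)}\le G_\delta(R)\le\frac{C\,KT\log T}{R}.$$
*The same bounds hold if mechanisms are required to be ex-post truthful.*

**Remark 2.** Theorem 3 holds at the given instance, with no supremum over nearby ones. In particular, a truthful rebate-free mechanism with worst-case regret $\widetilde O(\sqrt T)$ has regret $\widetilde\Theta(\sqrt T)$ on every fixed instance covered by the theorem.

### Two Agents

With a single loser, the second-highest value is linear in her click rate, and the obstruction disappears.

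**Theorem 4.** *For $K=2$ and $T\ge18$, there is a rebate-free mechanism that is truthful in expectation and satisfies*
$$\mathrm{Reg}(\nu)\le C\min\Big\{\frac{\log^2T}{\mathrm{gap}(\nu)},\ \sqrt T\log T\Big\}\qquad\text{for every }\nu.$$

This mechanism estimates the loser's final score from a small held-out block of her stack. It removes the remaining bias exactly, using rare runs in which both stacks are fully recorded. The construction is in Appendix B.5.

## 6 Conclusion and Future Directions

Forbidding rebates leaves the worst-case regret of truthful bandit auctions unchanged, up to logarithms. With three or more agents, its cost appears on easy instances: the optimal product of worst-case regret and gap regret is $\widetilde\Theta(KT)$.

Two questions remain. We have not determined the logarithmic factors in Corollary 1. Also, Theorem 4 provides truthfulness in expectation only, and we do not know whether two agents admit polylogarithmic regret with ex-post truthfulness and no rebates.

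## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

For $x\in[0,u_1]$, let $n(x)$ be the value of $\mathbb E[N_1]$ when agent 1 bids $x/\mu_1$. By (4),
$$\mathbb E[P_1]=u_1n(u_1)-\int_0^{u_1}n(x)\,dx.$$
The regret at bid $x/\mu_1$ is at least $(x-s)(T-n(x))$ if $x>s$, and at least $(s-x)n(x)$ if $x<s$. Hence
$$|n(x)-T\,\mathbb I\{x>s\}|\le\min\{T,\ R/|x-s|\}.$$
Replacing $n(x)$ by $T\,\mathbb I\{x>s\}$ in the payment formula gives $Ts$. The resulting error is at most
$$\frac{R}{u_1-s}+2\int_0^1\min\{T,R/x\}\,dx=\frac R{u_1-s}+2R\Big(1+\log\frac TR\Big).\qquad\square$$

### A.2 Proof of Proposition 1

Work in the reward-stack model, and let $n=\lfloor\sigma^4/(d\gamma^2)\rfloor$. Let $\xi_1,\xi_2,\dots$ be the entries of stack $k$, and put $Z_s=(\xi_s-\mu_k)/\sigma^2$. On $\mathcal F_n^k$, the density of $\mathbb P_y$ with respect to $\mathbb P_0$ is
$$\Lambda_y=\prod_{s\le n}(1+yZ_s)=\sum_{m=0}^ny^mH_m,\qquad H_m=\sum_{S\subseteq[n],\,|S|=m}\ \prod_{s\in S}Z_s .$$
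For $|y|\le\gamma$, we have $ny^2/\sigma^2\le\sigma^2/d\le1/4$.

*Runs with $N_k\le n$.* The variable $\Phi'=\Phi\,\mathbb I\{N_k\le n\}$ is $\mathcal F_n^k$-measurable, so
$$\mathbb E_y[\Phi']=\sum_my^m\,\mathbb E_0[\Phi'H_m].$$
Under $\mathbb P_0$, the $Z_s$ are independent and centered, with variance $\sigma^{-2}$. Thus $\mathbb E_0[H_m^2]=\binom nm\sigma^{-2m}$. By Cauchy–Schwarz, the $m$th term has absolute value at most $(|y|\sqrt n/\sigma)^m\le2^{-m}$. Let $Q$ be the sum of the terms with $m\le d$. Then $|\mathbb E_y[\Phi']-Q(y)|\le2^{-d}$.

*Runs with $N_k>n$.* We have $\Lambda_y\le\exp(y\sum_sZ_s)$. Under $\mathbb P_y$, the exponent has mean $ny^2/\sigma^2\le1$, and each summand lies in an interval of length $|y|/\sigma^2$. If $ny^2>0$, Hoeffding's inequality gives
$$\mathbb P_y(\Lambda_y>e^2)\le\exp\big(-2\sigma^4/(ny^2)\big)\le e^{-2d}.$$
If $ny^2=0$, this probability is zero. Since $\{N_k>n\}\in\mathcal F_n^k$,
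$$0\le \mathbb E_y[\Phi-\Phi']\le\mathbb P_y(N_k>n)\le e^2\,\mathbb P_0(N_k>n)+e^{-2d}.$$
Finally, $\mathbb P_0(N_k>n)\le\mathbb E_0[N_k]/(n+1)\le d\gamma^2\sigma^{-4}\mathbb E_0[N_k]$. Adding the two errors proves the claim. $\square$

### A.3 Proof of Proposition 2

The definitions give
$$\sum_{r=1}^L\frac{w_{r-1}}{W_r}=\frac1{18}\sum_{r=1}^L\Big(\frac23\Big)^{L-r}\le\frac16.\tag{5}$$
By (2) and (5), a score rises by at most $W_{p+1}/6$ after level $p<L$. Therefore, if $m\notin A_p$, then for all levels $r\ge p$ and $r'>p$,
$$s_{m,r}+W_{r'}<\lambda_p-W_p+\tfrac76W_{p+1}<\lambda_p-\tfrac12W_p.\tag{6}$$
Since $\lambda_p$ is nondecreasing in $p$, it follows that $A_{p+1}\subseteq A_p$.

*Part 1.* Because the active sets are nested, an agent in $A_{\ell(p-1)}$ has received all her reserved rounds before phase $p$. Her scores through level $p$ are then known. This applies in particular to every agent in $A_{p-1}$. Since $A_p\subseteq A_{p-1}$ and $A_p$ contains all maximizers, the mechanism can compute each $A_p$ and each leader by induction. The winner $i$ belongs to $A_l$, so her scores through level $l$ are known.

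If $l=0$, then $\widehat g=0$. Suppose $l\ge1$. Then $h\ge1$, because all scores vanish at level 0. For $p<h$ we have $f_p\ge\lambda_p-W_p/2$. By (6), every $m\notin A_p$ then satisfies
$$s_{m,r}+W_l<f_p\le f_r\qquad(p\le r\le l).$$
Thus $f_r$ and $g_r$ can be computed from the scores of the agents in $A_p$ alone.

Taking $r=p+1$ for $p=0,1,\dots$ in turn, the mechanism finds $h$. Now take $p=h-1$. Levels $h,\dots,D-1$ are holds, so $\ell(D-1)\le h-1$ and $A_{h-1}\subseteq A_{\ell(D-1)}$. The scores of these agents are known through level $D$, and they determine $g_h,\dots,g_D$.

*Part 2.* By (2), $0\le g_r-g_{r-1}\le w_{r-1}$. Hence $\widehat g\ge g_h\ge0$. If $h=l$, then $\widehat g=g_l\le s_{i,l}$, because $i$ wins. If $h<l$, then
$$g_h\le f_h+W_l<s_{i,h}-\tfrac12W_h+\tfrac13W_h=s_{i,h}-\tfrac16W_h.$$
Since $3^{r-h}=W_h/W_r$, inequality (5) bounds the sum in (3) by $W_h/6$. Therefore $\widehat g\le s_{i,h}\le s_{i,l}$.

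*Part 3.* The quantities $h$ and $g_r$ are determined by $l$, the bids and the table. For $h<r\le l$, the event $\{D\ge r\}$ says that levels $h,\dots,r-1$ are holds. It has probability $3^{h-r}$. It is independent of $\{\ell(j)=l\}$, which involves only levels $l,\dots,j$. The conditional expectation of (3) therefore telescopes to $g_l$. $\square$

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 1

By Proposition 2, every click of agent $i$ is charged a computable price in $[0,b_i]$. This gives (1).

Fix the table, the bids $b_{-i}$ and a round $t$ of phase $j$. Condition on $\ell(j)=l$, an event whose probability does not depend on the bids.

If $\theta_{i,l}=0$, the allocation of this round does not depend on $b_i$, and agent $i$ pays nothing. Otherwise, put $\tau=g_l/\theta_{i,l}$, which does not depend on $b_i$. Agent $i$ wins if $b_i>\tau$ and loses if $b_i<\tau$. By Proposition 2, her expected utility from winning is $\rho_i(t)(v_i-\tau)$, whichever winning bid she uses.

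Thus $b_i=v_i$ maximizes her conditional expected utility in each round. Averaging over $l$ and summing over the rounds proves the theorem. $\square$

### B.2 Proof of Theorem 2

Let $E$ be the event that $|\bar X_{k,j}-\mu_k|\le w_j/2$ for all $k\in[K]$ and $j\in[L]$. It is independent of the holds, and Hoeffding's inequality gives $\mathbb P(E^c)\le2KL/T^2\le1/T$.

We claim that, on $E$,
$$\mu_k-w_j\le\theta_{k,j}\le\mu_k .$$
This holds at $j=0$ because $w_0\ge1$. Suppose it holds at $j-1$. The target $\bar X_{k,j}-w_j/2$ lies in $[\mu_k-w_j,\mu_k]$, so it does not exceed $\theta_{k,j-1}+w_{j-1}$. Thus $\theta_{k,j}$ is the larger of the target and $\theta_{k,j-1}$, which proves the claim.

Consequently, on $E$, the leader at level $l$ has suboptimality at most $w_l$, and each $k\in A_l$ has $\Delta_k\le W_l+w_l\le2W_l$.

Let $j<L$. For $l\le j$, we have $\mathbb P(\ell(j)\le l)=3^{l-j}=W_j/W_l$. It follows that, for $x>0$,
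$$\mathbb P(W_{\ell(j)}\ge x)\le \frac{W_j}x,\qquad \mathbb E[w_{\ell(j)}]\le w_j\sum_{m\ge0}\Big(\frac23\Big)^m\le W_j.$$
On $E$, a round of phase $j$ reserved for $k$ therefore has expected regret at most
$$\Delta_k\,\mathbb P(2W_{\ell(j)}\ge\Delta_k)+\mathbb E[w_{\ell(j)}]\le3W_j.$$
Phase $j$ has $3K4^j$ rounds, so the phases before $L$ contribute at most
$$9K\sum_{j<L}4^jW_j\le27K4^LW_L=1944\,K2^L\sqrt{\log T}.$$

Phase $L$ uses level $L$. On $E$, it shows only agents with $\Delta_k\le2W_L=\varepsilon_L$. It contributes at most $T\varepsilon_L$, and nothing if $\mathrm{gap}(\nu)>\varepsilon_L$. The first cycle and the event $E^c$ add at most $K+1$. $\square$

### B.3 Proof of Theorem 3

We use the theorem of Bernstein (1914): there is an absolute constant $\beta>0$ such that, for every $d\ge1$, every polynomial $Q$ of degree at most $d$ satisfies
$$\sup_{|x|\le1}\big||x|-Q(x)\big|\ge\beta/d.$$
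Since $y_+=(y+|y|)/2$, such polynomials approximate $y_+$ on $[-\gamma,\gamma]$ with error at least $\beta\gamma/(2d)$.

Lower the bid of agent 2 to $u_3/\mu_2$. By (4), this does not increase $\mathbb E[N_2]$, so we may assume $u_2=u_3$. Then $b_2\ge\kappa$ and $\kappa\le\mu_2\le1-\kappa$. In particular, $\sigma^2=\mu_2(1-\mu_2)\ge\kappa/2$. Define
$$\varepsilon=\frac RT\Big(\frac2\kappa+2+2\log\frac TR\Big),\qquad d=\lceil\log_2(1/\varepsilon)\rceil,\qquad\gamma=\frac{8d\varepsilon}{\beta\kappa}.$$
When $T/R$ is large enough in terms of $\kappa$, we have $d\ge1$ and $\gamma\le\kappa/2$.

Replace $\mu_2$ by $\mu_2+y$, where $|y|\le\gamma$. The second-highest value becomes $u_3+b_2y_+$, and agent 1 still leads by at least $\kappa/2$. Lemma 1 gives
$$\big|\mathbb E_y[P_1/T]-u_3-b_2y_+\big|\le\varepsilon.$$
By (1), $P_1/T\in[0,1]$. Proposition 1 with $k=2$ therefore supplies a polynomial $Q$ of degree at most $d$ with
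$$\sup_{|y|\le\gamma}|u_3+b_2y_+-Q(y)|\le3\varepsilon+\frac{e^2d\gamma^2}{\sigma^4}\,\mathbb E_0[N_2].$$
By Bernstein's theorem, the left side is at least $\kappa\beta\gamma/(2d)=4\varepsilon$. Hence
$$\mathbb E_0[N_2]\ge\frac{\varepsilon\sigma^4}{e^2d\gamma^2}\ge\frac{\beta^2\kappa^4}{256\,e^2d^3\varepsilon}.$$
The theorem follows from $d\le C\log(T/R)$ and $\varepsilon\le C\kappa^{-1}(R/T)\log(T/R)$. $\square$

### B.4 Proof of Corollary 1

For the lower bound, take all bids equal to 1 and $\mu=(1,\frac12,\dots,\frac12)$. This instance has gap $1/2$. Each of the $K-1$ losers can play the role of agent 2 in Theorem 3, with $\kappa=1/2$. Summing their contributions gives the bound.

For the upper bound, let $L$ be the least integer with $2^L\ge2144\,(T/R)\sqrt{\log T}$. If $R\ge4288\sqrt{KT\log T}$, then $K4^L\le T$, and so $K2^L\le T2^{-L}$. Theorem 2 bounds the worst-case regret by $2144\,T2^{-L}\sqrt{\log T}\le R$.

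Moreover, $\varepsilon_L<R/T\le\delta$. On instances with gap at least $\delta$, only the first term of Theorem 2 remains, and it is at most $CKT(\log T)/R$. $\square$

### B.5 Proof of Theorem 4

We need one concentration inequality. If $\bar X$ is the mean of $n$ draws, with or without replacement, from a 0/1 population with mean $m$, then
$$\mathbb P\big(n(\sqrt{\bar X}-\sqrt m)^2>4\log T\big)\le2T^{-4}.\tag{7}$$
This follows from the relative-entropy Chernoff bound (Hoeffding, 1963, Theorems 1 and 4) and the inequality $\mathrm{kl}(x,m)\ge(\sqrt x-\sqrt m)^2$. For $n=4^j$, the deviation in (7) is $w_j=2^{1-j}\sqrt{\log T}$.

**Step 1: allocation.** We may assume that $T$ is even, since a last odd round can go to agent 1 for free. Let $L\ge1$ be the largest integer with $4^{L+1}+2\le T$, and put $\zeta=T^{-3}$.

The mechanism first shows each agent once in an *opening cycle*, whose outcomes are kept out of the stacks. The later cycles $1,2,\dots$ define $X_{k,s}$ and $\bar X_{k,j}$ as in Section 3. In cycles 1 and 2, each agent receives her reserved rounds for free.

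For $j<L$, phase $j$ consists of cycles $2\cdot4^j+1,\dots,2\cdot4^{j+1}$, and phase $L$ contains the rest. Each phase $j$ has at most $12\cdot4^j$ rounds. Updates and $\ell(j)$ are as before, except that the hold probability is now $1/4$.

Let $\phi_{k,0}=\sqrt{\bar X_{k,0}}$. For $j\ge1$, obtain $\phi_{k,j}$ by clipping $\sqrt{\bar X_{k,j}}$ to within $7w_{j-1}$ of $\phi_{k,j-1}$. Then $\phi_{k,j}\in[0,1]$. Put
$$z_{k,j}=\sqrt{b_k}\,\phi_{k,j},\qquad M_j=100w_j.$$
Write $o$ for the opponent of $i$, and say that $i$ *leads* at level $l$ if $z_{i,l}>z_{o,l}+M_l$. At level $l$, an agent who leads receives all rounds. If nobody leads, each agent receives her reserved rounds.

After level $h$, each $z_{k,\cdot}$ moves by at most $14w_h$. Since $100w_h-28w_h>M_{h+1}$, an agent who leads at one level leads at all later levels. The allocation is therefore computable from the observed entries.

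**Step 2: regret.** By (7), with probability at least $1-1/T$, we have $|\sqrt{\bar X_{k,j}}-\sqrt{\mu_k}|\le w_j$ for all $k$ and $j$. On this event no clipping occurs.

Suppose $\Delta=u_1-u_2>0$, so that $\sqrt{u_1}-\sqrt{u_2}\ge\Delta/2$. Agent 2 is then shown at level $l$ only if $\Delta/2\le102w_l$. Let $l^*$ be the largest level satisfying this inequality. Then $4^{l^*}\le C(\log T)/\Delta^2$.

For $j\ge l^*$, we have $\mathbb P(\ell(j)\le l^*)\le4^{l^*-j}$. Each phase thus shows agent 2 at most $12\cdot4^{l^*}$ times in expectation. The regret is at most $C(\log^2T)/\Delta$. It is also at most $T\Delta$, and the smaller of these two bounds is $O(\sqrt T\log T)$.

**Step 3: prices.** Consider a reference mechanism that has the same allocation, sees the whole table, and charges critical bids. At level $l$, agent $i$ pays

- $(z_{o,l}-M_l)_+^2/\phi_{i,l}^2$ per click in her own reserved rounds, and
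- $(z_{o,l}+M_l)^2/\phi_{i,l}^2$ per click in her opponent's reserved rounds.

If $\phi_{i,l}=0$, her bid is irrelevant and she pays nothing. These are posted prices, so the reference mechanism is truthful. It suffices to reproduce its expected payments, for all $b$ and $\mu$, using observable prices in $[0,b_i]$.

If nobody leads at level $l$, or if $l$ is the first level at which someone leads, the critical bids are observed and we charge them.

Otherwise, let $h<l$ be the first level at which the winner $i$ leads. Note that $h\ge1$, since $M_0>1$. Agent $i$ receives both rounds of each cycle, and each is clicked with probability $\mu_i$ independently of the past. Her expected reference payment is thus unchanged if every click costs $g/\phi_{i,l}^2$, where $g$ is the average of the two numerators:
$$g=b_o\phi_{o,l}^2+\tfrac12M_l^2+\psi,\qquad \psi=\tfrac12\big[M_l^2-(M_l-z_{o,l})_+^2\big]\in[0,\tfrac12M_l^2].$$

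Let $Y_h$ be the mean of entries $4^h+1,\dots,2\cdot4^h$ of stack $o$. These entries were observed before phase $h$. Define
$$V=4^{h-l}\bar X_{o,h}+(1-4^{h-l})Y_h,$$
$$\widetilde V=V\cdot\mathbb I\Big\{\phi_{o,h}=\sqrt{\bar X_{o,h}},\ \ |\sqrt{Y_h}-\phi_{o,h}|\le3w_h\Big\}.$$
Let $J$ be the indicator that levels $h,\dots,l-1$ are all holds. When $J=1$, the value of $\psi$ is observed. We charge $\widehat g/\phi_{i,l}^2$ per click, where
$$\widehat g=b_o\widetilde V+\tfrac12M_l^2-\zeta+4^{l-h}J\psi.$$

Since $M_l^2\ge2/T$, we have $\widehat g\ge0$. Also $\widehat g\le b_o\widetilde V+\frac58M_h^2$. On the other hand, $(b_o\widetilde V)^{1/2}\le z_{o,h}+3w_h$, so
$$z_{i,l}>z_{o,h}+86w_h\ge(b_o\widetilde V)^{1/2}+0.83M_h.$$
As $0.83^2>5/8$, this gives $\widehat g\le z_{i,l}^2$. The price therefore lies in $[0,b_i]$.

**Step 4: collecting the shortfall.** After averaging over $J$, our price at level $l$ falls short of the reference price by
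$$e_l=\frac{\zeta+b_o(\phi_{o,l}^2-\widetilde V)}{\phi_{i,l}^2}$$
if $i$ first leads at a level $h<l$. Set $e_l=0$ otherwise. Given the bids, $e_l$ is a function of the first $4^L$ entries of the two stacks.

Let $t_l$ be the expected number of rounds allocated at level $l$. These are known constants with $\sum_lt_l\le T$. The expected total shortfall of agent $i$ is $\mu_i\sum_lt_l\,\mathbb E[e_l]$.

Let $\bar e_l$ be the average of $e_l$ over all permutations of the first $4^L$ entries of stack $o$. By exchangeability, $\mathbb E[\bar e_l]=\mathbb E[e_l]$. With probability $4^{1-L}$, all of the levels $1,\dots,L-1$ are holds, and then both stacks are recorded to depth at least $4^L$. In that case, if agent $i$ was clicked in the opening cycle, we charge her
$$4^{L-1}\sum_lt_l\,\bar e_l\tag{8}$$
for that click at the end of the run. Otherwise the opening cycle is free.

The opening click, the stacks and the holds are independent. Charge (8) therefore recovers the expected shortfall exactly, and the mechanism is truthful in expectation.

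**Step 5: the last charge lies in $[0,b_i]$.** Since $4^{L-1}\le T/16$, it suffices to prove that $0\le\bar e_l\le3\zeta Tb_i$.

Fix stack $i$, and permute the first $4^L$ entries of stack $o$ uniformly at random. Write $h=\infty$ if $i$ never leads. If $z_{i,l}\le M_l$, then $i$ cannot lead at level $l$, and $e_l=0$. Otherwise, $\phi_{i,l}^{-2}$ is a constant bounded by $b_i/M_l^2\le Tb_i$.

The event $\{h=j\}$ is determined by the first $4^j$ entries of stack $o$. Given these entries, the remaining ones are exchangeable. Hence, when $h<l$,
$$\mathbb E\big[\bar X_{o,l}-V\mid\text{the first }4^h\text{ entries}\big]=0.\tag{9}$$

*Upper bound.* By (7), with probability at least $1-(4L+2)T^{-4}\ge1-\zeta$, every $\sqrt{\bar X_{o,j}}$ with $j\le L$ and every $\sqrt{Y_j}$ with $j<L$ lies within $w_j$ of the square root of the population mean. On that event, $\phi_{o,l}^2=\bar X_{o,l}$ and $\widetilde V=V$. Off that event, $(\phi_{o,l}^2-\widetilde V)-(\bar X_{o,l}-V)\le2$. Together with (9), this gives $\bar e_l\le3\zeta Tb_i$.

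*Lower bound.* Condition on $h<l$ and on the first $4^h$ entries. Let $m$ be the mean of the remaining $4^L-4^h$ entries. We show that the conditional expectation of $\phi_{o,l}^2-\widetilde V$ is at least $-\zeta$, which implies $\bar e_l\ge0$. There are three cases.

(a) If $\phi_{o,h}\ne\sqrt{\bar X_{o,h}}$, then $\widetilde V=0$.

(b) If $|\sqrt m-\phi_{o,h}|>4w_h$, then $\widetilde V\ne0$ requires $|\sqrt{Y_h}-\sqrt m|>w_h$. By (7), this has probability at most $\zeta$, and $\widetilde V\le1$.

(c) In the remaining case, let $m_j$ be the mean of entries $4^h+1,\dots,4^j$. By (7), with probability at least $1-\zeta$,
$$(4^j-4^h)(\sqrt{m_j}-\sqrt m)^2\le4\log T\qquad\text{for all }h<j\le l.$$
Convexity of $x\mapsto(\sqrt x-\sqrt m)^2$ then gives, for $h\le j\le l$,
$$\Big(\sqrt{\bar X_{o,j}}-\sqrt m\Big)^2\le4^{h-j}\cdot16w_h^2+4^{1-j}\log T=17w_j^2.$$
The square roots at levels $j$ and $j+1$ thus differ by at most $\frac32\sqrt{17}\,w_j<7w_j$. No clipping occurs between levels $h$ and $l$, so $\phi_{o,l}^2=\bar X_{o,l}$. By (9), the conditional expectations satisfy
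$$\mathbb E[\phi_{o,l}^2]\ge\mathbb E[\bar X_{o,l}]-\zeta=\mathbb E[V]-\zeta\ge\mathbb E[\widetilde V]-\zeta.$$

Every click of agent $i$ is therefore charged a price in $[0,b_i]$, and the mechanism is rebate-free. $\square$
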